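\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\WR}{W_{\mathrm{Regret}}^{\mathrm{total}}(T)}
\newcommand{\AOT}{A_T^{\mathrm{OT}}}
\newcommand{\Aapp}{A_T^{\mathrm{app}}}

\title{A Short Proof of the Wasserstein Regret Bound for\\
Quasi-Bayesian Prediction Under Drift and Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs posterior over cluster configurations can be used to predict the law of
a drifting, corrupted data stream. Mahla, Chanda and Ramakrishnan bounded the
cumulative Wasserstein regret of this predictor with high probability, with and
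without restarts. We give a short proof of their theorems with the same
hypotheses and constants. Their argument combines a regret bound for realized
losses with two concentration inequalities. We replace all three by one
exponential moment taken over pairs of configurations, in which the realized
losses cancel by symmetry. Two short pathwise estimates then handle drift and
corruption. The resulting bound is slightly sharper, and its corruption term is
linear instead of exponential in the number of corrupted samples.
\end{abstract}

\section{Introduction}

A learner that forecasts the whole distribution of a stream must cope with a
moving target and with observations that an adversary has altered.
\citet{MCR}, henceforth MCR, propose to average kernel mixtures under a Gibbs
posterior on cluster centers, and to restart that posterior periodically. Their
main theorem bounds the cumulative $W_1$ error of the restarted predictor, and
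implies sublinear regret when drift and corruption grow slowly.

The probabilistic part of their proof compares two population risks by way of
realized losses. Azuma's inequality takes the learner's risk to the learner's
loss. An exponential-weights regret bound takes this to the comparator's loss.
A PAC-Bayes inequality then returns to the comparator's risk. Each step has its
own exponential estimate, and a union bound joins the two random steps.

This detour can be avoided. Consider the loss difference
$\ell(c',x)-\ell(c,x)$, and apply Hoeffding's lemma to the \emph{joint} draw of
$c$ from the posterior and $x$ from the stream. This controls a partition
function over pairs $(c,c')$. Now give both members of the pair the
comparator's distribution. The loss difference averages to zero, and what
remains is the difference of population risks that we wanted to bound.

\medskip
\noindent\textbf{Contributions.}
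\begin{itemize}[nosep,leftmargin=*]
\item We prove the latent risk bound with one use each of Hoeffding's lemma,
Markov's inequality and change of measure. No realized-loss regret bound,
Azuma inequality or union bound is needed.
\item We compare the lagged oracle directly with the oracle at the last
restart, and we treat corruption by one covariance bound. This bypasses the
current-oracle excess risk and the total-variation comparison of predictive
laws.
\item We deduce both regret theorems of MCR from three lemmas, where the
original derivation uses twenty auxiliary statements, and we recover their
sublinear regime. No result of MCR is assumed.
\end{itemize}
The model, the algorithm and the theorems are due to MCR. We also keep their
comparison with a clean-history posterior, their choice of comparator, and
their way of turning excess risk into $W_1$ error within one model order.

\section{Related Work}

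\noindent\textbf{Quasi-Bayesian clustering.}
\citet{LGL} introduced the online clustering posterior and bounded its regret
in clustering loss. MCR added distributional prediction, drift and corruption.
Theirs is the only earlier proof of the theorems below that we know.

\medskip
\noindent\textbf{Exponential weights on stochastic data.}
Telescoping a partition function to bound risk goes back to \citet{Barron}.
The closest argument to ours is that of \citet[Theorem~3.1]{Audibert}, who
averages a one-step inequality over both the sample and the posterior and
obtains a bound in expectation for i.i.d.\ data. \citet{Wintenberger} bounds
cumulative conditional risk with high probability for second-order weights,
using a regret bound followed by a martingale inequality. Our treatment of
decreasing learning rates is the power-mean argument of Chernov and Zhdanov, as
presented by \citet{Chernov}.

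\medskip
\noindent\textbf{PAC-Bayesian methods.}
Mixing exponential supermartingales over a prior and then changing measure is a
standard scheme; see \citet{CWR}. Loss differences between two parameters
underlie the relative bounds of Audibert and of \citet{Catoni}.
Lemma~\ref{lem:main} combines these known devices with the telescoping above.

\medskip
\noindent\textbf{Restarts and posterior sensitivity.}
Charging each restart segment its length times its variation is the argument of
\citet{BGZ}. The derivative of a posterior mean under tilting is a covariance,
a classical identity discussed by \citet{GBJ}.

\section{Problem Setup and Preliminaries}
\label{sec:setup}

The setting is that of MCR. We write $\rho f$ or $\rho(f)$ for $\int f\,d\rho$,
and $[z]_+=\max\{z,0\}$.

\subsection{Sequential Distributional Prediction}

Let $(\F_t)$ be the filtration of the stream, the adversary and the learner. At
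round $t\le T$ the clean sample $x_t$ has conditional law $p_t^*$ given
$\F_{t-1}$. The learner announces a law $\tilde p_t$ and then sees a point
$\tilde x_t$ with $\|\tilde x_t-x_t\|_2\le\delta$. Its regret and initial error
are
\[
\WR=\sum_{t=1}^T W_1(\tilde p_t,p_t^*),\qquad \Delta_1=W_1(\tilde p_1,p_1^*).
\]

\subsection{Latent Clustering Representation}

The configuration space $\mathcal C$ is the disjoint union of the sets
$\mathcal C_k$ of admissible $k$-tuples of centers, $k\le p_{\max}$. It carries
a prior $\pi$. Within one $\mathcal C_k$, let $d(c,c')$ be the Euclidean
distance minimized over relabelings of the centers. A configuration $c$ induces
a law $p_c$, which in MCR is an equal-weight kernel mixture. Its loss and risk
are
\[
\ell(c,x)=\min_j\|c_j-x\|_2^2,\qquad R_t(c)=\int\ell(c,x)\,p_t^*(dx).
\]
The oracle $c_t^*$ minimizes $R_t$ over $\mathcal C_{k_t^*}$, where $k_t^*$ is
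the oracle order.

One ball of diameter $D$ contains all samples, all centers and the supports of
all $p_c$. Hence $0\le\ell\le D^2$, and $\ell(c,\cdot)$ is $2D$-Lipschitz on
this ball. Let $L_\ell$ be any Lipschitz constant of $\ell(c,\cdot)$ that is
valid for every $c$.

\subsection{Drift, Segments, and Order Changes}

For $t\ge2$ let $w_t=W_1(p_{t-1}^*,p_t^*)$, and put
\[
V=\sum_{t=2}^T w_t,\qquad
\AOT=\sum_{t=2}^T W_2^2(p_{t-1}^*,p_t^*),\qquad
\Aapp=\sum_{t=1}^T\alpha_t,\quad \alpha_t=W_1(p_{c_t^*},p_t^*).
\]
Fix $1\le H\le T$ and cut the rounds into $m=\lceil T/H\rceil$ consecutive
segments $I$ of length $H$, the last possibly shorter. Let $\tau(t)$ be the
first round of the segment containing $t$. The oracle-order switch cost is
\begin{equation}\label{eq:J}
J_T=\sum_{t=2}^T\big[R_t(c_t^*)-R_t(c_{t-1}^*)\big]_+
+\sum_{t=1}^T\big[R_{\tau(t)}(c_{\tau(t)}^*)-R_{\tau(t)}(c_t^*)\big]_+ .
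\end{equation}

\subsection{Structural Assumptions}

\paragraph{Quadratic growth and predictive regularity.}
There are constants $\mu>0$ and $L_K$ such that, for $t\ge2$ and
$c\in\mathcal C_{k_{t-1}^*}$,
\begin{equation}\label{eq:geom}
R_{t-1}(c)-R_{t-1}(c_{t-1}^*)\ge\mu\,d(c,c_{t-1}^*)^2,\qquad
W_1(p_c,p_{c_{t-1}^*})\le L_K\,d(c,c_{t-1}^*).
\end{equation}
We set $\kappa=L_K/\sqrt\mu$.

\paragraph{Localized comparators.}
For constants $C,L_c,\varepsilon$, each segment $I$ admits a probability measure
$\nu_I$ on $\mathcal C$ with
\begin{equation}\label{eq:comp}
\KL(\nu_I\|\pi)\le C,\qquad
\nu_IR_t\le R_t(c_{\tau(t)}^*)+L_c\varepsilon\quad(t\in I).
\end{equation}
The measure $\nu_I$ may depend on the entire sample path.

\subsection{Standard Facts Used Later}

Kantorovich--Rubinstein duality expresses $W_1(p,p')$ as the supremum of
$pf-p'f$ over $1$-Lipschitz $f$. Thus $W_1$ is convex in each argument. Duality,
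$W_1\le W_2$ and Cauchy--Schwarz also give
\begin{equation}\label{eq:shift}
\|R_t-R_{t-1}\|_\infty\le2Dw_t,\qquad V\le\sqrt{(T-1)\AOT}.
\end{equation}
Hoeffding's lemma \citep{Hoeffding} states that
$\E e^{\lambda(X-\E X)}\le e^{\lambda^2M^2/2}$ if $|X|\le M$. Finally, for
probability measures $\nu\ll P$ and bounded $F$, Jensen's inequality applied to
$P(e^F)\ge\nu\big(e^F/\frac{d\nu}{dP}\big)$ gives the change of measure
\begin{equation}\label{eq:com}
\log P(e^F)\ge\nu F-\KL(\nu\|P).
\end{equation}

\section{Quasi-Bayesian Clustering Algorithms}

Fix learning rates $\lambda_0\ge\dots\ge\lambda_{H-1}>0$. Write
$\eta_t=\lambda_{t-\tau(t)}$ for the rate at round $t$, $\eta=\lambda_{H-1}$ for
the smallest rate, and $\bar\lambda_H=\sum_{s<H}\lambda_s$. The restarted
posteriors of the corrupted and clean histories are
\[
\tilde\rho_t(dc)\propto
\exp\Big(-\eta_t\sum_{s=\tau(t)}^{t-1}\ell(c,\tilde x_s)\Big)\pi(dc),\qquad
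\rho_t(dc)\propto
\exp\Big(-\eta_t\sum_{s=\tau(t)}^{t-1}\ell(c,x_s)\Big)\pi(dc).
\]
The learner predicts $\tilde p_t=\int p_c\,\tilde\rho_t(dc)$. The update without
restart is the case $H=T$. As in the proofs of MCR, model-order leakage is
measured under the clean posterior:
\[
\Xi_T=\sum_{t=2}^T\rho_t(O_t),\qquad
O_t=\mathcal C\setminus\mathcal C_{k_{t-1}^*}.
\]

\section{Theoretical Guarantees}

\subsection{Total Regret}

Fix $\delta_0\in(0,1)$. Let $\Lambda_t$ count the rounds $s$ with
$\tau(t)\le s<t$ and $\tilde x_s\ne x_s$. The corruption term of MCR is
\[
\mathcal E_T=\frac D2\sum_{t=1}^T\big(e^{2B_t}-1\big),\qquad
B_t=\eta_tL_\ell\delta\Lambda_t .
\]
All the probability in the proof is contained in the next lemma.

\begin{lemma}[Latent excess risk]\label{lem:main}
With probability at least $1-\delta_0$, simultaneously for all families
$(\nu_I)$ of probability measures on $\mathcal C$,
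\[
\sum_I\sum_{t\in I}(\rho_tR_t-\nu_IR_t)\le
\frac{2\sum_I\KL(\nu_I\|\pi)+\log(1/\delta_0)}{\eta}
+\frac{D^4}2\sum_{t=1}^T\eta_t .
\]
\end{lemma}

For $n\in\{T-1,T\}$, the latent bracket and clean term of MCR are
\begin{align*}
\mathcal B(n)&=L_cT\varepsilon+\frac{2mC+\log(2/\delta_0)}{\eta}
+\frac{D^4}2m\bar\lambda_H+\frac{D^4T\eta}8
+D^2\sqrt{\frac T2\log\frac2{\delta_0}}+8D(H+1)\sqrt{n\AOT},\\
\mathcal G(n)&=\kappa\sqrt{n\big[\mathcal B(n)+J_T+D^2\Xi_T\big]}
+D\Xi_T+\sqrt{n\AOT}+\Aapp .
\end{align*}
Their two theorems read as follows, under the assumptions of
Section~\ref{sec:setup}.

\begin{theorem}[No restart; MCR, Theorem 1]\label{thm:nr}
If $H=T$, then with probability at least $1-\delta_0$,
\[
\WR\le\Delta_1+\mathcal E_T+\mathcal G(T-1).
\]
\end{theorem}

\begin{theorem}[Restarted predictor; MCR, Theorem 2]\label{thm:rs}
For each $1\le H\le T$, with probability at least $1-\delta_0$,
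\[
\WR\le\Delta_1+\mathcal E_T+\mathcal G(T).
\]
\end{theorem}

Appendix~\ref{app} derives both from one sharper inequality. For each $H$, with
probability at least $1-\delta_0$,
\begin{equation}\label{eq:sharp}
\WR\le\Delta_1+\frac D2\sum_{t=1}^TB_t
+\kappa\sqrt{(T-1)\big[\mathcal B^\circ+J_T+D^2\Xi_T\big]}+D\Xi_T+V+\Aapp,
\end{equation}
where
\[
\mathcal B^\circ=L_cT\varepsilon+\frac{2mC+\log(1/\delta_0)}\eta
+\frac{D^4}2m\bar\lambda_H+D^2+6DHV .
\]

\subsection{Sublinear Regime}

\begin{proposition}[MCR, Proposition 1(2)]\label{prop:sub}
Let $\lambda_s\asymp(1+s)^{-\beta}$ and $H\asymp T^h$. Suppose that
$\Lambda_t\lesssim(t-\tau(t))^\gamma$ uniformly in $t$, and that
\[
\AOT\lesssim T^a,\quad\Aapp\lesssim T^q,\quad\Xi_T\lesssim T^\zeta,\quad
J_T\lesssim T^b,\quad\varepsilon=o(1),\quad\log(1/\delta_0)=T^{o(1)},\quad
C=o(H^{1-\beta}).
\]
If $0\le a<1$, $\;q,\zeta,b<1$, $\;0\le\gamma<\beta<1$ and $0<h<(1-a)/2$, then
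with probability at least $1-\delta_0$ the regret is bounded by $o(T)$.
\end{proposition}

MCR treat $C$ as a constant in this calculation. The condition above covers that
case and also $C=O(\log T)$.

\section{Discussion and Conclusion}

Hoeffding's lemma does not distinguish the randomness of the posterior from that
of the sample, so one application pays for both learning and concentration. The
second copy of the prior removes the realized losses and accounts for the factor
$2$ in $2mC$. Restarts need no separate probabilistic argument, because each
segment contributes a factor of conditional mean at most one.

\paragraph{Limitations.}
We keep the assumptions of MCR, including bounded support and exact posteriors.
The quantities $\Xi_T$, $J_T$ and $\Aapp$ remain in the bound, as they do there.
Their statements on sliding windows and discounting are conditional on an extra
hypothesis. Appendix~\ref{app:sub} recovers those statements but does not remove
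that hypothesis.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of the Main Results}
\label{app}

\subsection{Proof Organization and Auxiliary Notation}

Define
\[
f_t(c)=W_1(p_c,p_t^*)\in[0,D],\qquad
Q=\sum_{t=1}^T\big(\rho_tR_t-R_t(c_{\tau(t)}^*)\big).
\]
Lemma~\ref{lem:corr} bounds the regret in terms of $\sum_t\rho_tf_t$, and
Lemma~\ref{lem:drift} bounds that sum in terms of $Q$. Both hold on every sample
path. Lemma~\ref{lem:main} then bounds $Q$.

\subsection{Corruption Comparison}

\begin{lemma}[Linear cost of corruption]\label{lem:corr}
For every $t$, $\;W_1(\tilde p_t,p_t^*)\le\rho_tf_t+DB_t/2$.
\end{lemma}

\begin{proof}
Convexity gives $W_1(\tilde p_t,p_t^*)\le\tilde\rho_tf_t$. The function
$u(c)=\eta_t\sum_{s=\tau(t)}^{t-1}(\ell(c,x_s)-\ell(c,\tilde x_s))$ satisfies
$|u|\le B_t$. The probability measures $\rho^\theta\propto e^{\theta u}\rho_t$
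run from $\rho^0=\rho_t$ to $\rho^1=\tilde\rho_t$, and
\[
\frac{d}{d\theta}\,\rho^\theta f_t
=\operatorname{Cov}_{\rho^\theta}(f_t,u)\le\frac D2B_t,
\]
since $f_t$ and $u$ have standard deviations at most $D/2$ and $B_t$. Integrate
over $\theta\in[0,1]$.
\end{proof}

\subsection{Lagged Risk and Drift}

\begin{lemma}[From latent risk to Wasserstein error]\label{lem:drift}
On every sample path,
\[
\sum_{t=2}^T\rho_tf_t\le
\kappa\sqrt{(T-1)\big[Q+D^2+6DHV+J_T+D^2\Xi_T\big]}+D\Xi_T+V+\Aapp .
\]
\end{lemma}

\begin{proof}
For $t\ge2$ let $r_t=R_{t-1}-R_{t-1}(c_{t-1}^*)$. Everywhere on $\mathcal C$,
\[
f_t\le\kappa\sqrt{r_t+D^2\mathbf 1_{O_t}}+D\mathbf 1_{O_t}+\alpha_{t-1}+w_t .
\]
Outside $O_t$ this follows from \eqref{eq:geom} and the triangle inequality
through $p_{c_{t-1}^*}$ and $p_{t-1}^*$. On $O_t$ it holds because
$r_t\ge-D^2$ and $f_t\le D$. Integrate against $\rho_t$, sum over $t$, and apply
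Cauchy--Schwarz:
\begin{equation}\label{eq:root}
\sum_{t=2}^T\rho_tf_t\le
\kappa\sqrt{(T-1)\Big[\sum_{t=2}^T\rho_tr_t+D^2\Xi_T\Big]}+D\Xi_T+V+\Aapp .
\end{equation}

Let $t\ge2$ lie in the segment $I$, and put $\tau=\tau(t)$ and
$V_I=\sum_{s\in I,\,s\ge2}w_s$. By \eqref{eq:shift}, any two of
$R_{t-1},R_t,R_\tau$ differ by at most $2DV_I$ uniformly. Therefore
\begin{align*}
\rho_tr_t-\big(\rho_tR_t-R_t(c_\tau^*)\big)
&=\rho_t(R_{t-1}-R_t)+R_t(c_\tau^*)-R_{t-1}(c_{t-1}^*)\\
&\le6DV_I+\big[R_\tau(c_\tau^*)-R_\tau(c_{t-1}^*)\big]_+ .
\end{align*}
If $t=\tau$, the last term is term $t$ of the first sum in \eqref{eq:J}. If
$t>\tau$, it is term $t-1$ of the second sum. So these terms add up to at most
$J_T$. Each segment has at most $H$ rounds, $\sum_IV_I=V$, and the $t=1$ term of
$Q$ is at least $-D^2$. Hence $\sum_{t\ge2}\rho_tr_t\le Q+D^2+6DHV+J_T$.
Substitute this in \eqref{eq:root}.
\end{proof}

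\subsection{Clean Excess-Risk Bound}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For $c,c'\in\mathcal C$ and each segment $I$, define
\begin{align*}
\phi_t(c,c')&=\ell(c',x_t)-\ell(c,x_t)+\rho_tR_t-R_t(c')-\tfrac12\eta_tD^4,\\
Z_I&=\iint\exp\Big(\eta\sum_{t\in I}\phi_t(c,c')\Big)\,\pi(dc)\,\pi(dc').
\end{align*}
We first show that $\E[Z_I\mid\F_{\tau-1}]\le1$, where $\tau=\min I$.

Fix $c'$, regard $\phi_t$ as a function of $c$, and put
$Y_t=\rho_t(e^{\eta_t\phi_t})$. The measures $\rho_t$ and $p_t^*$ are
$\F_{t-1}$-measurable. Under $(c,x)\sim\rho_t\otimes p_t^*$, the difference
$\ell(c',x)-\ell(c,x)$ lies in $[-D^2,D^2]$ and has mean $R_t(c')-\rho_tR_t$.
Hoeffding's lemma therefore gives $\E[Y_t\mid\F_{t-1}]\le1$. Since
$\eta\le\eta_t$, Jensen's inequality gives
\begin{equation}\label{eq:step}
\E\big[Y_t^{\eta/\eta_t}\mid\F_{t-1}\big]\le1 .
\end{equation}
Let $U_t=\exp\sum_{s=\tau}^t\phi_s$, with $U_{\tau-1}=1$, and write
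$\|U\|_r=\pi(U^r)^{1/r}$. This power mean is nondecreasing in $r>0$. The only
part of $\phi_s$ that depends on $c$ is $-\ell(c,x_s)$, so
$\rho_t\propto U_{t-1}^{\eta_t}\pi$. It follows that
$\|U_t\|_{\eta_t}=\|U_{t-1}\|_{\eta_t}Y_t^{1/\eta_t}$. The rates do not increase
within $I$, so by induction
\[
\|U_t\|_\eta\le\|U_t\|_{\eta_t}\le\prod_{s=\tau}^tY_s^{1/\eta_s}
\qquad(t\in I).
\]
Take $t=\max I$ and raise this to the power $\eta$. By \eqref{eq:step} and the
tower rule, $\E[\pi(U_t^\eta)\mid\F_{\tau-1}]\le1$. Integrating over $c'\sim\pi$
gives $\E[Z_I\mid\F_{\tau-1}]\le1$.

As $Z_I$ is $\F_{\max I}$-measurable, we get $\E\prod_IZ_I\le1$. By Markov's
inequality, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:markov}
\sum_I\log Z_I\le\log(1/\delta_0).
\end{equation}
Now take any $\nu_I$ with finite divergence from $\pi$, and apply \eqref{eq:com}
to $\nu_I\otimes\nu_I$ and $\pi\otimes\pi$. The two realized losses in $\phi_t$
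cancel, leaving
\[
\log Z_I\ge\eta\sum_{t\in I}\big(\rho_tR_t-\nu_IR_t-\tfrac12\eta_tD^4\big)
-2\KL(\nu_I\|\pi).
\]
Sum over $I$ and use \eqref{eq:markov}, an event that does not depend on the
choice of $(\nu_I)$.
\end{proof}

\subsection{Proofs of the Total-Regret Theorems}

\begin{proof}[Proof of \eqref{eq:sharp} and of Theorems~\ref{thm:nr}
and~\ref{thm:rs}]
Work on the event of Lemma~\ref{lem:main}. The comparators \eqref{eq:comp} and
the bound $\sum_t\eta_t\le m\bar\lambda_H$ give
$Q+D^2+6DHV\le\mathcal B^\circ$. Lemma~\ref{lem:corr}, summed over $t\ge2$, and
Lemma~\ref{lem:drift} now yield \eqref{eq:sharp}.

It remains to compare constants. We have $B_t\le e^{2B_t}-1$, and
$V\le\sqrt{n\AOT}$ for $n\in\{T-1,T\}$ by \eqref{eq:shift}. By the
arithmetic--geometric mean inequality,
\[
\mathcal B(n)-\mathcal B^\circ\ge
\frac{\log2}\eta+\frac{D^4T\eta}8+D^2\sqrt{\frac{T\log2}2}-D^2
\ge D^2\big(\sqrt{2T\log2}-1\big)\ge0 .
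\]
So the right side of \eqref{eq:sharp} is at most
$\Delta_1+\mathcal E_T+\mathcal G(n)$. Taking $n=T$ proves
Theorem~\ref{thm:rs}. Taking $H=T$ and $n=T-1$ proves Theorem~\ref{thm:nr}.
\end{proof}

\subsection{Proof of the Sublinear-Regime Proposition}
\label{app:sub}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
We have $mH\le2T$, $\bar\lambda_H\asymp H^{1-\beta}$ and
$V\lesssim T^{(1+a)/2}$. Hence
\[
\frac1T\sum_tB_t\lesssim\frac1H\sum_{s=1}^Hs^{\gamma-\beta}
\lesssim H^{\gamma-\beta},\qquad
\frac{\mathcal B^\circ}T\lesssim
\varepsilon+CH^{\beta-1}+T^{\beta h-1+o(1)}+H^{-\beta}+T^{h-(1-a)/2}.
\]
Both tend to zero, and $J_T$, $\Xi_T$, $V$ and $\Aapp$ are all $o(T)$. Thus the
right side of \eqref{eq:sharp} is $o(T)$.
\end{proof}

\paragraph{Other memory rules.}
MCR also consider sliding-window and discounted scores with learning rate of
order $H^{-\beta}$. For these they \emph{assume} that the weighted corruption
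count is $O(H^\gamma)$. They also assume a bound on
$\sum_{t\ge2}(\rho_tR_t-R_t(c_t^*))$, which is $o(T)$ in the regime of
Proposition~\ref{prop:sub}. Their conditional conclusion follows here as well.
The proof of Lemma~\ref{lem:corr} applies with $B_t=O(H^{\gamma-\beta})$,
inequality \eqref{eq:root} holds for any sequence $(\rho_t)$, and
\eqref{eq:shift} gives
\[
\rho_tr_t\le\rho_tR_t-R_t(c_t^*)
+\big[R_t(c_t^*)-R_t(c_{t-1}^*)\big]_++4Dw_t .
\]
The right side sums to at most $o(T)$, so the regret is again $o(T)$.

\end{document}
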